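# MNL-Bandit under arbitrary non-stationarity: optimal regret from the structure of good assortments

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the MNL-Bandit problem with $N$ items and capacity $K$ when the attraction parameters may change arbitrarily in every round. For any class $\Pi$ of assortment sequences, we give an algorithm with dynamic regret
$$\tilde O\Big(K\sqrt{NT\log|\Pi|}+K^2\min_{A\in\Pi}G(A)\Big),$$
where $G(A)$ is the dynamic regret of the sequence $A$. This holds if the payoffs are within a constant factor of each other, or if the attraction parameters are bounded away from that of the no-purchase option. We prove that both terms are optimal up to logarithmic factors. A second algorithm has regret $\tilde O(K^{3/2}\sqrt{NL^*T})$ when the optimal assortment changes an unknown number $L^*$ of times, and $\tilde O(K^2\sqrt{N\tilde LT})$ under an unknown number $\tilde L$ of significant shifts. These rates are also minimax optimal. The analysis rests on an exchange inequality for the MNL payoff and a variance bound for non-reversible swap chains.

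## 1 Introduction

In the MNL-Bandit problem, a seller holds $N$ items with payoffs $r_1,\dots,r_N$ and shows each of $T$ customers an assortment $S$ of at most $K$ items. The customer buys $j\in S$ with probability $\omega_j/(1+\sum_{i\in S}\omega_i)$, where the attraction parameters $\omega_j$ are unknown. When they are fixed, the optimal regret is $\tilde\Theta(\sqrt{NT})$ (Agrawal et al., 2019; Chen and Wang, 2018).

Foussoul, Goyal and Gupta (2023) let the parameters vary. They obtain the optimal dynamic regret $\tilde O(\min\{\sqrt{NLT},\,(N\Delta_\infty^K)^{1/3}T^{2/3}+\sqrt{NT}\})$, where $L$ counts parameter changes and $\Delta_\infty^K$ measures their total size. They ask whether patterns such as seasonality or fading novelty can be exploited.

Both measures are of order $T$ once consecutive customers have noticeably different tastes, even if one assortment serves them all best. In multi-armed bandits, only changes of the best arm matter, and only the significant ones (Abbasi-Yadkori et al., 2022; Suk and Kpotufe, 2022). Treating each assortment as an arm, however, costs $\sqrt{N^KT}$. Chen, Han and Wang (2021) show that this cost is unavoidable for static regret against adversarial parameters.

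We show that this exponential barrier disappears for dynamic regret, and we determine the polynomial that replaces it.

### 1.1 Our contributions

We place no structure on how the parameters evolve. Our bounds depend only on how well a simple sequence of assortments performs. They carry a factor $1/\gamma$, defined in (1), which is at most the ratio of the largest to the smallest payoff. The table omits this factor and logarithms.

| Structure | Dynamic regret | Matching lower bound |
|---|---|---|
| Any class $\Pi$ of sequences | $K\sqrt{NT\log\lvert\Pi\rvert}+K^2\min_\Pi G$ | Theorems 3 and 4 |
| $L^*$ changes of the optimal assortment | $K^{3/2}\sqrt{NL^*T}$ | Theorem 3 |
| $\tilde L$ significant shifts | $K^2\sqrt{N\tilde LT}$ | Theorem 4 |

As applications, we answer the question of Foussoul et al. for seasonal and for smoothly varying demand (Corollary 1).

**Challenges and key technical contributions.** Epoch-based estimation has nothing to estimate here, since no parameter vector need ever recur. Our algorithm instead learns which local moves help. We show that the swaps leading from $S$ towards a near-optimal assortment gain, in total, a constant fraction of the regret of $S$. This inequality is linear in the payoff function, so it survives arbitrary mixing of customers.

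The algorithm samples from the stationary law of a chain built from these swaps. The chain is not reversible, and its stationary law has no explicit form. Our main technical lemma shows that one sample nevertheless tests all $K$ positions at once.

**Matching lower bounds.** The difficulty is that purchases reveal which items are attractive. We cancel this information using customers whose purchases do not affect the expected payoff. One consequence is that the $K$-free rate $\sqrt{NLT}$ cannot hold with $L^*$ in place of $L$.

### 1.2 Other related literature

Chen, Krishnamurthy and Wang (2019) allow a fraction of outliers around a fixed MNL model. Zhang and Luo (2024) assume that the parameters come from a known function class. We assume neither. Cesa-Bianchi and Papini (2026) prove exponential lower bounds for a related adversarial choice model. Local search and exchange processes have been used to compete with an approximation of the optimal value (Benadè et al., 2026; arXiv:2612.26992). Our multiplicative factor applies to the comparator's regret, so it costs nothing when the comparator is optimal.

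We build on several known ideas. Playing a stationary distribution comes from swap-regret minimization (Blum and Mansour, 2007), and optimistic exponential weights from Auer et al. (2002). Random multi-scale tests are due to Auer et al. (2019) and Wei and Luo (2021). Zhang (2026) uses tests on dyadic intervals to decide when to double a main learner's rate, and Algorithm 2 follows that design. Hiding an assortment behind mixtures with equal choice probabilities goes back to Chen, Han and Wang (2021).

## 2 Problem formulation

Payoffs lie in $[r_{\min},r_{\max}]\subseteq[0,1]$. Before play, Nature fixes $\omega(1),\dots,\omega(T)\in[0,\omega_{\max}]^N$, with the standard assumption $\omega_{\max}\le1$. In round $t$ the seller offers $S(t)$, observes the purchase, and collects a payoff $r(t)$ with mean $R_t(S(t))$. Here
$$R_t(S)=\frac{\sum_{j\in S}r_j\omega_j(t)}{1+\sum_{j\in S}\omega_j(t)},\qquad g_t(S)=\max_{|C|\le K}R_t(C)-R_t(S).$$
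We call $g_t(S)$ the *gap* of $S$. The dynamic regret is $\text{D-Reg}=\sum_tg_t(S(t))$. We assume that
$$\gamma:=\max\{1-\omega_{\max},\ r_{\min}/r_{\max}\}>0,\tag{1}$$
which holds whenever all payoffs are positive.

We add $K$ dummy items of attraction zero and put $n=N+K$. Assortments are then elements of $\mathcal S$, the family of $K$-subsets of $[n]$.

**Definition 1.** A *plan* is a sequence $A=(A(t))_{t\le T}$ in $\mathcal S$. Let $G(A)=\sum_tg_t(A(t))$ and $L(A)=1+|\{t:A(t)\ne A(t+1)\}|$.

- $L^*$ is the least $L(A)$ among plans with $G(A)=0$.
- $\tilde L$ is the least number of intervals partitioning $[T]$ such that each interval $I$ has an assortment $S$ with $\sum_{t\in I}g_t(S)\le\sqrt{N|I|}$.

The quantity $\tilde L$ adapts the significant phases of Suk and Kpotufe (2022), without their condition on subintervals. Clearly $\tilde L\le L^*\le L$.

## 3 Algorithm

We first define the local moves, and then state the algorithms and their guarantees.

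**Definition 2.** The *swap generator* towards $A\in\mathcal S$ acts on functions $f:\mathcal S\to\mathbb R$ by
$$(Q_Af)(S)=\sum_{i\in A\setminus S}\ \sum_{j\in S\setminus A}\big[f(S-j+i)-f(S)\big].$$
Let $q$ be a distribution on $\mathcal S$, and let $\pi$ be any stationary distribution of $\sum_Aq(A)Q_A$. For $q(A)>0$, the *score* of $A$ is $h_A(S)=(\pi Q_A)(S)/\pi(S)$.

The support of $\pi$ is closed under the chain, so $\pi Q_A$ vanishes outside it, and we set $h_A=0$ there. Thus $\mathbb E_\pi[h_Af]=\pi Q_Af$ for every $f$.

> **Algorithm 1: Exponential weights over swap chains.**
> Input: a finite class $\Pi$ of plans, a horizon $\ell$, and $\delta\in(0,1]$.
> Set $V=64K^2n\log(eK)$, $\Lambda=\log(2|\Pi|/\delta)$ and $\eta=\sqrt{\Lambda/(V\ell)}$. Let $q_1$ be uniform on $\Pi$. In round $t$:
> 1. Compute a stationary distribution $\pi_t$ of $\sum_{A\in\Pi}q_t(A)Q_{A(t)}$ and the scores $h_{A(t)}$.
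> 2. Offer $S(t)\sim\pi_t$ and receive $y_t=r(t)$.
> 3. Set $x_t(A)=y_t\cdot\mathrm{clip}_{[-1,1]}\big(\eta h_{A(t)}(S(t))\big)$ and $b_t(A)=\mathbb E_{\pi_t}\min\{\eta|h_{A(t)}|,\eta^2h_{A(t)}^2\}$.
> 4. Set $q_{t+1}(A)\propto q_t(A)\exp(x_t(A)+2b_t(A))$.

The second algorithm needs no class as input. By padding the horizon, we may assume that $T\ge2$ is a power of two. Put
$$D=\log_2T+2,\qquad \alpha=2000\,\gamma^{-1}D\sqrt{VK\log(nT)},\qquad \tau=\lceil2D+2\log T\rceil.$$
There are $D$ *lanes*: one for a main learner, and one for each length of dyadic interval.

> **Algorithm 2: Adapting to an unknown number of changes.** For phases $p=0,1,\dots$:
> 1. Set $B=2\alpha\sqrt{4^pT}$. Start a *main learner*, which is Algorithm 1 on the remaining rounds with all plans satisfying $L(A)\le4^p$.
> 2. When a dyadic interval $I$ begins, start a *probe* with probability $\alpha\sqrt{|I|}/B$. A probe is Algorithm 1 on $I$ with the constant plans. All learners use $\delta=T^{-3}$.
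> 3. In each round, every active learner proposes an assortment and a uniformly random lane is drawn. Offer that lane's proposal, or the main proposal if the lane is empty. A learner receives $y_t=r(t)$ if its own lane was drawn, and $y_t=0$ otherwise.
> 4. Each probe keeps the running sum $X_I=D\sum_t(y_t^I-y_t^{\rm main})$. It is stopped once $X_I<-3\alpha\sqrt{|I|}$. It raises an *alarm* if it completes $I$ with $X_I\ge2\alpha\sqrt{|I|}$.
> 5. End the phase and discard its learners once there have been $\tau$ alarms.

**Regret bounds.** Below, $C$ denotes an absolute constant.

**Theorem 1.** *For every finite class $\Pi$, Algorithm 1 with $\ell=T$ and $\delta=1/T$ satisfies*
$$\mathbb E[\text{D-Reg}]\le\frac C\gamma\Big(K\sqrt{NT\log(eK)\log(2T|\Pi|)}+K^2\min_{A\in\Pi}G(A)\Big).$$

**Theorem 2.** *Algorithm 2 satisfies, simultaneously for all plans $A$,*
$$\mathbb E[\text{D-Reg}]\le\frac{C\log^3(NT)}\gamma\Big(K^{3/2}\sqrt{NL(A)T}+K^2G(A)\Big).$$
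*A variant runs in time polynomial in $N$, $K$ and $T$, and satisfies the same bound with $K^{5/2}\log(NT)$ in place of $K^{3/2}$.*

**Corollary 1.** *The following regret bounds hold, up to the factor $1/\gamma$.*

*(a) Algorithm 2 has regret $\tilde O(\min\{K^{3/2}\sqrt{NL^*T},\,K^2\sqrt{N\tilde LT}\})$.*

*(b) If some optimal plan has a known period $P$, Algorithm 1 has regret $\tilde O(K^{3/2}\sqrt{NPT})$. The parameters need not be periodic.*

*(c) Suppose $\omega_j(t)=f_j(t/T)$, where $f_j:[0,1]\to[0,\omega_{\max}]$ and $|f_j^{(\beta)}|\le C_0$ for an unknown integer $\beta\ge1$. Then Algorithm 2 has regret $\mathrm{poly}(N,\beta,C_0)\cdot\tilde O(T^{(\beta+1)/(2\beta+1)})$.*

For $\beta\ge2$, part (c) improves on the $T^{2/3}$ given by the variation bound. Its exponent is the one that Jia et al. (2023) show to be necessary for two-armed bandits.

**Key ideas.** The quantity $\pi_tQ_{A(t)}R_t$ is the rate at which the payoff would improve if the seller's distribution drifted towards $A(t)$. By stationarity, these rates average to zero under $q_t$. Exponential weights therefore ensure that no plan accumulates a large rate, provided the scores have small variance. On the other hand, a near-optimal plan has a large rate whenever the seller has large regret.

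## 4 Analysis

We state the three steps here and prove them in Appendix A.

### 4.1 An exchange inequality

**Lemma 1.** *For every round $t$ and all $S,A\in\mathcal S$,*
$$(Q_AR_t)(S)\ge\frac\gamma{48}\,g_t(S)-5K^2g_t(A).$$

A single swap towards an optimal assortment can lower the payoff. The lemma says that the sum over all such swaps cannot.

### 4.2 Bounding the variance of the scores

**Lemma 2.** *For all $q$ and $\pi$ as in Definition 2, $\ \mathbb E_{A\sim q}\mathbb E_{S\sim\pi}[h_A(S)^2]\le V$.*

Testing one random swap per round would give variance of order $K^3n$. Lemma 2 saves a factor of about $K$, which is what makes our rates tight.

### 4.3 Putting all together

Write $\bar g_t=\mathbb E_{S\sim\pi_t}g_t(S)$. The next lemma also covers the thinned feedback of Algorithm 2.

**Lemma 3.** *Let $d\ge1$. Suppose that $y_t\in[0,1]$ has mean $R_t(S(t))/d$ given the past and $S(t)$. Then with probability at least $1-\delta$, Algorithm 1 satisfies, for all $A\in\Pi$,*
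$$\sum_{t\le\ell}\bar g_t\le\frac{48}\gamma\Big(17d\sqrt{V\ell\Lambda}+5K^2\sum_{t\le\ell}g_t(A(t))\Big).$$

Theorem 1 is the case $d=1$.

## 5 Lower bounds

The following bounds apply to all algorithms, including those that use the identity of the purchased item. All payoffs lie in $\{1/3,1\}$, so $\gamma\ge1/3$. The constants $c,C>0$ are absolute, and we have not optimized the conditions on $T$. Proofs are in Appendix B.

**Dependence on $L^*$ and $\Pi$.**

**Theorem 3.** *Let $K\ge C$, $N\ge CK$, $L\ge1$ and $T\ge K^{43}NL$. There is a class $\Pi$ of plans with $L(A)\le L$ and $\log|\Pi|\le LK\log N$ such that the following holds. Every algorithm has an instance with $\min_{A\in\Pi}G(A)=0$ and*
$$\mathbb E[\text{D-Reg}]\ge cK^{3/2}\sqrt{NLT}.$$

In the hard instance, some customers are diverted from a valuable item by any wrong item on display. Correcting one of $K$ wrong items then gains only a $1/K^2$ fraction of the gap.

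**Dependence on $G(A)$ and $\tilde L$.**

**Theorem 4.** *Let $K\ge C$, $T\ge N^4$ and $\sqrt{NT}\le\Gamma\le N\sqrt T/K^5$. Every algorithm has an instance on which a constant plan has $G(A)\le\Gamma$, while $\mathbb E[\text{D-Reg}]\ge cK^2\Gamma$.*

*Consequently, if $N\ge K^{10}$ and $T\ge N^4L$, every algorithm has an instance with $\tilde L\le L$ and regret at least $cK^2\sqrt{NLT}$.*

Thus the coefficient $K^2$ in Theorem 1 cannot be reduced, even if the first term is multiplied by any polynomial in $K$.

## Conclusion and further directions

We have determined the minimax dynamic regret of MNL-Bandit in terms of the complexity of good assortments, with no restriction on how the parameters change. Three questions remain open.

1. Can the factor $1/\gamma$ be removed? It matters only when $\omega_{\max}$ is close to one and the payoffs are widely spread.
2. Can the optimal $K^{3/2}$ be attained in time polynomial in $K$?
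3. In Theorem 3 the optimal assortment is not unique in each round. Does uniqueness allow a smaller power of $K$?

## References

- Y. Abbasi-Yadkori, A. György, N. Lazić (2022). A new look at dynamic regret for non-stationary stochastic bandits. arXiv:2201.06532.
- S. Agrawal, V. Avadhanula, V. Goyal, A. Zeevi (2019). MNL-Bandit: a dynamic learning approach to assortment selection. *Operations Research*.
- Approximation regret for combinatorial bandits via feasible linearizations (2026). arXiv:2612.26992.
- P. Auer, N. Cesa-Bianchi, Y. Freund, R. Schapire (2002). The nonstochastic multiarmed bandit problem. *SIAM J. Computing*.
- P. Auer, P. Gajane, R. Ortner (2019). Adaptively tracking the best bandit arm with an unknown number of distribution changes. *COLT*.
- G. Benadè, R. Das, T. Lavastida (2026). Offline local search for online stochastic bandits. arXiv:2604.09423.
- A. Blum, Y. Mansour (2007). From external to internal regret. *JMLR*.
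- N. Cesa-Bianchi, M. Papini (2026). $m$-set adversarial bandits with winner feedback. arXiv:2610.10128.
- X. Chen, Y. Han, Y. Wang (2021). Adversarial combinatorial bandits with general non-linear reward functions. *ICML*.
- X. Chen, A. Krishnamurthy, Y. Wang (2019). Robust dynamic assortment optimization in the presence of outlier customers. arXiv:1910.04183.
- X. Chen, Y. Wang (2018). A note on a tight lower bound for capacitated MNL-bandit assortment selection models. *Operations Research Letters*.
- A. Foussoul, V. Goyal, V. Gupta (2023). MNL-Bandit in non-stationary environments. arXiv:2303.02504.
- S. Jia, Q. Xie, N. Kallus, P. Frazier (2023). Smooth non-stationary bandits. *ICML*.
- G. Last, M. Penrose (2017). *Lectures on the Poisson Process*. Cambridge University Press.
- K. Marton (1986). A simple proof of the blowing-up lemma. *IEEE Trans. Information Theory*.
- G. Neu (2015). Explore no more: improved high-probability regret bounds for non-stochastic bandits. *NeurIPS*.
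- R. Pollack, M.-F. Roy (1993). On the number of cells defined by a set of polynomials. *C. R. Acad. Sci. Paris*.
- P. Rusmevichientong, Z.-J. Shen, D. Shmoys (2010). Dynamic assortment optimization with a multinomial logit choice model and capacity constraint. *Operations Research*.
- J. Suk, S. Kpotufe (2022). Tracking most significant arm switches in bandits. *COLT*.
- C.-Y. Wei, H. Luo (2021). Non-stationary reinforcement learning without prior knowledge: an optimal black-box approach. *COLT*.
- B. H. Zhang, I. Anagnostides, G. Farina, T. Sandholm (2024). Efficient Φ-regret minimization with low-degree swap deviations in extensive-form games. *NeurIPS*.
- M. Zhang (2026). Toward optimal switching regret for multi-armed bandits with oblivious adversary. arXiv:2609.13547.
- M. Zhang, H. Luo (2024). Contextual multinomial logit bandits with general value functions. arXiv:2402.08126.

## Appendix A. Analysis: Omitted proofs

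### A.1 Proof of Lemma 1

We drop the index $t$ and write $\omega(C)=\sum_{l\in C}\omega_l$. The case $S=A$ is trivial. Otherwise let $P=A\setminus S$, $E=S\setminus A$ and $m=|P|=|E|\ge1$.

**Step 1: linearizing the gap.** Let $\lambda=\max R$ and $u_l=\omega_l(r_l-\lambda)$. For $C\in\mathcal S$,
$$U(C):=(1+\omega(C))\,g(C)=\lambda-\sum_{l\in C}u_l.$$
So the optimal assortments are exactly the top-$K$ sets of $u$, as in Rusmevichientong et al. (2010). Let $v_l$ be $u_l$ minus the $K$-th largest entry of $u$, and let $v_l^+,v_l^-\ge0$ be its positive and negative parts. Then $U(C)=\sum_{l\notin C}v_l^++\sum_{l\in C}v_l^-$. Put
$$U_0=\sum_{l\notin S\cup A}v_l^++\sum_{l\in S\cap A}v_l^-,\qquad U_1=\sum_Pv_i^++\sum_Ev_j^-,\qquad U_2=\sum_Pv_i^-+\sum_Ev_j^+.$$
We have $U(S)=U_0+U_1$ and $U(A)=U_0+U_2$.

Let $W=1+\omega(S)$ and $x_{ij}=1-W/(W+\omega_i-\omega_j)$. Since $U(S-j+i)=U(S)-v_i+v_j$,
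$$W\,(Q_AR)(S)=\sum_{i\in P,\,j\in E}\big[x_{ij}(U_0+U_1)+(1-x_{ij})(v_i-v_j)\big].\tag{2}$$

**Step 2: the coefficients in (2).** All attractions are at most one, so $W/2\le W+\omega_i-\omega_j\le2W$. Hence $0\le1-x_{ij}\le2$, and
$$x_{ij}=-\frac{\omega_j}{W-\omega_j}+\frac{W\omega_i}{(W-\omega_j)(W+\omega_i-\omega_j)}\ge-\frac{\omega_j}{W-\omega_j}+\frac{\omega_i}{2W}.$$
Let $\bar\omega=\max_l\omega_l$ and $\sigma=\sum_{j\in E}\omega_j/(W-\omega_j)$. Either $\sigma=0$, or $\sigma\le\omega(E)/(W-\bar\omega)$. In both cases
$$1-\sigma\ge\frac{1-\bar\omega+\omega(S\cap A)}W\ge0.$$
Put $s=1-\bar\omega+\omega(A)$, so that $W\le1+m+s$. In (2):

- $U_0$ has coefficient at least $-m\sigma\ge-m$.
- Each term of $U_2$ has coefficient at least $-2m$.
- For $i_0\in P$, the term $v_{i_0}^+$ has coefficient $m+\sum_{i\ne i_0,\,j}x_{ij}\ge m-(m-1)\sigma\ge1$.
- For $j_0\in E$, the term $v_{j_0}^-$ has coefficient $m+\sum_{i,\,j\ne j_0}x_{ij}$.

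The last coefficient equals $1$ if $m=1$. If $m\ge2$, it is at least
$$m(1-\sigma)+\frac{(m-1)\,\omega(P)}{2W}\ge\frac{ms}{4(1+m+s)}\ge\frac{\min\{1,s\}}8.$$
So (2) is at least $\frac18\min\{1,s\}U(S)-2mU(A)$. Since $U(A)/W\le2Kg(A)$,
$$(Q_AR)(S)\ge\tfrac18\min\{1,s\}\,g(S)-4K^2g(A).\tag{3}$$

**Step 3: bounding $s$.** If $s\ge\gamma/6$, we are done. Suppose $s<\gamma/6$. Since $s\ge1-\omega_{\max}$, we have $\gamma=r_{\min}/r_{\max}$. Also $\bar\omega>1/2$, so offering the most attractive item alone shows that $\lambda\ge r_{\min}/3$. But $R(A)\le r_{\max}s<r_{\min}/6\le\lambda/2$. Hence $g(S)\le\lambda\le2g(A)$, and the lemma again follows from (3). ∎

### A.2 Proof of Lemma 2

For a family of functions $(f_A)$, write $\|f\|^2=\mathbb E_q\mathbb E_\pi f_A^2$. It suffices to prove
$$\mathbb E_q[\pi Q_Af_A]\le\sqrt V\,\|f\|\tag{4}$$
and then take $f_A=h_A$.

Let $\chi_A(i,j)=\mathbf 1\{i\in A,\,j\notin A\}$, $Y_{ij}=\mathbb E_q\chi_A(i,j)$ and $p_i=q(i\in A)$. Then $Y_{ij}\le p_i$ and $\sum_ip_i=K$. Pairs with $Y_{ij}=0$ contribute nothing and are omitted below.

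**Step 1: generating $\pi$ from independent commands.** Partition $[n]$ into *menus* $M_1,\dots,M_K$, each of $p$-weight at most $2$. This is achieved by putting each item in turn into the lightest menu.

At time $0$, draw a set from $\pi$ and place its items in slots $1,\dots,K$. *Commands* $z=(s,k,l)$ arrive during $s\in[0,1]$ as a Poisson process, at rate $1/K$ for each slot $k$ and menu $l$. Each command carries an independent random mark that determines its action. Suppose the current set is $S'$ and slot $k$ holds $j$. For each $i\in M_l\setminus S'$, the command replaces $j$ by $i$ with probability $Y_{ij}/4$. It is *idle* with the remaining probability $c_z\ge1/2$.

The set evolves with generator $\mathbb E_qQ_A/(4K)$, so the final set $Z$ has law $\pi$. Let $J_k$ be the final item in slot $k$. Then
$$\pi Q_Af=\mathbb E\sum_k\sum_{i\notin Z}\chi_A(i,J_k)\big[f(Z-J_k+i)-f(Z)\big].\tag{5}$$

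For $i\notin Z$, define the *age* $a_{ki}\le1$ as the length of the longest final time interval during which $i$ is outside the set and no command uses slot $k$, the menu of $i$, or the menu of $J_k$. For $x\le1$,
$$\mathbb P(i\notin Z,\ a_{ki}<x)\le4x.\tag{6}$$
Indeed, condition on the state at time $1-x$. The event requires a later command that uses slot $k$, the slot holding $i$ (if any), the menu of $i$, or the menu of the item in slot $k$. Each slot and each menu is used at rate one.

We split (5) into *recent* terms, with $a_{ki}<1/K$, and *old* terms.

**Step 2: recent terms.** By Cauchy–Schwarz, the square of their $q$-average is at most
$$\Big(\mathbb E\sum_{k,\,i\notin Z}\mathbf 1\{a_{ki}<\tfrac1K\}\frac{\mathbb E_q\chi_A(i,J_k)}{Y_{iJ_k}}\Big)\Big(\mathbb E_q\mathbb E\sum_{j\in Z,\,i\notin Z}Y_{ij}\big(f_A(Z-j+i)-f_A(Z)\big)^2\Big).$$
The first factor is at most $4n$ by (6). For the second, the total rate out of any state is at most $K^2$, and under $\pi$ the flow into each state equals the flow out. Using $(x-y)^2\le2x^2+2y^2$, this factor is at most $4K^2\|f\|^2$. So the recent terms contribute at most $4K\sqrt n\,\|f\|$.

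**Step 3: representing the old terms.** For a command $z=(s,k,l)$ and $i\in M_l$, consider the run with $z$ deleted. Set $w_{zi}=1/a_{ki}$ if, in that run, $i\notin Z$, $a_{ki}\ge1/K$ and $s>1-a_{ki}$. Otherwise set $w_{zi}=0$.

Let $S'$ and $j$ be the set and the item in slot $k$ just before time $s$. Positivity of $w_{zi}$ requires that $i\notin S'$, and that no later command uses slot $k$ or the menu of $i$ or of $j$. When these conditions hold, the age is determined by events before $s$. Thus $w_{zi}$ is a function of the initial state, the unmarked commands, and the marks before time $s$. Define
$$\Psi_A=K\sum_z\sum_{i\in M_l}w_{zi}\,\chi_A(i,j)\Big(\frac{\mathbf 1\{z\text{ inserts }i\}}{Y_{ij}/4}-\frac{\mathbf 1\{z\text{ is idle}\}}{c_z}\Big).$$

We use the Mecke formula: a Poisson process $\Xi$ with intensity $\mu$ satisfies $\mathbb E\sum_{z\in\Xi}F(z,\Xi)=\int\mathbb EF(z,\Xi\cup\{z\})\,\mu(dz)$ (Last and Penrose, 2017, Theorem 4.1).

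Add a command $z$ with $w_{zi}>0$ to a run that ends in $Z$. If $z$ is idle, the run still ends in $Z$. If $z$ inserts $i$, the run ends in $Z-J_k+i$, because every later command sees the same item in its slot and the same available items in its menu. Averaging over the mark of $z$ therefore turns the bracket times $f(\text{final set})$ into $f(Z-J_k+i)-f(Z)$.

Moreover $\int w_{zi}\,ds=\mathbf 1\{i\notin Z,\ a_{ki}\ge1/K\}$, and each $i$ lies in exactly one menu. Hence $\mathbb E[\Psi_Af(Z)]$ equals the old part of (5).

**Step 4: the second moment.** Given the initial state and the unmarked commands, the summands of $\Psi_A$ for successive commands are martingale differences. Therefore
$$\mathbb E\Psi_A^2=K^2\,\mathbb E\sum_z\Big[\sum_i\frac{4w_{zi}^2\chi_A(i,j)}{Y_{ij}}+\frac1{c_z}\Big(\sum_iw_{zi}\chi_A(i,j)\Big)^2\Big].$$
Since $c_z\ge1/2$ and $\sum_{i\in M_l}Y_{ij}\le2$, Cauchy–Schwarz bounds the second term in the bracket by the first. Average over $A\sim q$ and apply the Mecke formula again:
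$$\mathbb E_q\mathbb E\Psi_A^2\le8K^2\,\mathbb E\sum_{z,i}w_{zi}^2=8K\sum_{k,i}\mathbb E\,\frac{\mathbf 1\{i\notin Z,\ a_{ki}\ge1/K\}}{a_{ki}}\le8K^2n(1+4\log K).$$
The last step integrates (6).

By Cauchy–Schwarz, the old terms contribute at most $K\sqrt{8n(1+4\log K)}\,\|f\|$. Since $\big(4+\sqrt{8(1+4\log K)}\big)^2\le64\log(eK)$, this proves (4). ∎

### A.3 Proof of Lemma 3

If $\eta>1/(4K^2)$, then $\ell\le V\Lambda$ and the claim is trivial. Otherwise $b_t\le\eta\|\pi_tQ_{A(t)}\|_1\le2\eta K^2\le1/2$.

Let $\Phi_t(A)=\pi_tQ_{A(t)}R_t$, and let $\mathbb E_t$ condition on the past. Both $|\mathrm{clip}(z)-z|$ and $\mathrm{clip}(z)^2$ are at most $\min\{|z|,z^2\}$. Hence
$$|\mathbb E_tx_t-\eta\Phi_t/d|\le b_t,\qquad\mathbb E_tx_t^2\le b_t.$$
Put $z_t=x_t+2b_t\le2$. From $e^{-x}\le1-x+x^2$ on $[-1,1]$, we get $\mathbb E_t\exp(\eta\Phi_t/d-z_t)\le1$. By Markov's inequality and a union bound, with probability at least $1-\delta/2$,
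$$\frac\eta d\sum_t\Phi_t(A)\le\sum_tz_t(A)+\Lambda\quad\text{for all }A\in\Pi.$$

Next, $e^z\le1+z+2z^2$ for $z\le2$, and $\mathbb E_tz_t^2\le2b_t+8b_t^2\le6b_t$. So $\mathbb E_te^{z_t}\le1+\eta\Phi_t/d+15b_t$. Under $q_t$, the mean of $\Phi_t$ is zero by stationarity, and the mean of $b_t$ is at most $\eta^2V$ by Lemma 2. It follows that
$$\mathbb E\sum_{A\in\Pi}\exp\sum_tz_t(A)\le|\Pi|e^{15\eta^2V\ell}=|\Pi|e^{15\Lambda}.$$
With probability at least $1-\delta/2$, we thus have $\sum_tz_t(A)\le16\Lambda$ for all $A$.

On both events, $\sum_t\Phi_t(A)\le17d\Lambda/\eta=17d\sqrt{V\ell\Lambda}$. Lemma 1 completes the proof. ∎

### A.4 Proof of Theorem 2

Fix a plan $A$. Write $G(I)=\sum_{t\in I}g_t(A(t))$ and $\kappa=240K^2/\gamma$. There are at most $(Tn^K)^{L'}$ plans with at most $L'$ pieces. Consider a learner that runs on an interval $I$ with this class. If $A$ has at most $L'$ pieces on $I$, Lemma 3 with $d=D$ gives, with probability at least $1-T^{-3}$,
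$$\sum_{t\in I}\bar g_t\le\alpha\sqrt{L'|I|}+\kappa G(I).\tag{7}$$

Condition on the start of a phase. For the analysis, let the phase and all its probes run to completion with simulated feedback. Write $\bar g_t$ for the main learner's expected gap, $\bar g_t^I$ for a probe's, and $\Gamma(I)=\sum_{t\in I}\bar g_t$. The main learner uses only its own lane, so its trajectory is independent of the coins that start probes.

With probability $1-O(T^{-2})$, (7) holds wherever it applies, and every $X_I$ stays within $\alpha\sqrt{|I|}$ of the running sum of $\bar g_t-\bar g_t^I$. The latter follows from the maximal Azuma–Hoeffding inequality. We work on this event.

**Cost of the probes.** By the stopping rule, a probe adds at most $D^{-1}(4\alpha\sqrt{|I|}+D)\le5\alpha\sqrt{|I|}/D$ to the main learner's regret. The expected total over all probes is at most $5\alpha^2T/B\le2B$.

**Regret of the main learner.** Call a dyadic interval $I$ *bad* if $A$ is constant on $I$, $\Gamma(I)\ge5\alpha\sqrt{|I|}$ and $\kappa G(I)\le\alpha\sqrt{|I|}$. A probe on a bad interval has total gap at most $2\alpha\sqrt{|I|}$. Since gaps are nonnegative, it is never stopped, and it raises an alarm.

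Order the bad intervals by right endpoint. Take the shortest initial segment whose starting probabilities sum to at least $4\tau$, if one exists. By a Chernoff bound, it contains at least $\tau$ probes with probability at least $1-e^{-\tau}$. On that event, the bad intervals that end before the last round of the phase satisfy $\sum\alpha\sqrt{|I|}\le4\tau B$.

Remove the last round of the phase and cut the rest at the changes of $A$. Split each piece into dyadic intervals, with at most two of each length. The square roots of their lengths sum to at most $7\sqrt{L(A)T}$.

Now repeatedly halve every interval with $\Gamma(I)\ge5\alpha\sqrt{|I|}$. No singleton qualifies. A halved interval is either bad or has $\alpha\sqrt{|I|}<\kappa G(I)$, and each round lies in at most $D$ dyadic intervals. Each final interval is an initial interval or a half of a halved one. Summing $\Gamma(I)<5\alpha\sqrt{|I|}$ over the final intervals bounds the main learner's regret in the phase by
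$$1+35\alpha\sqrt{L(A)T}+8\big(4\tau B+D\kappa G(A)\big).$$

**The last phase.** Let $p^*$ be the first $p$ with $4^p\ge L(A)$ and $\alpha\sqrt{4^pT}\ge\kappa G(A)$. Then $p^*=O(D)$, and its budget is at most $4\max\{\alpha\sqrt{L(A)T},\kappa G(A)\}$.

In phase $p^*$, the main learner's total gap is at most $B$ by (7). An alarm on $I$ implies $\Gamma(I)\ge\alpha\sqrt{|I|}$. The starting probabilities of such intervals sum to at most $\sum_I\Gamma(I)/B\le D$. So $\tau$ of them receive probes with probability at most $e^{2D-\tau}\le T^{-2}$.

Summing over phases $p\le p^*$ gives regret $O\big(D\alpha\sqrt{L(A)T}+D^2\kappa G(A)\big)$. The failure events add $O(1)$. This proves the first claim.

**The polynomial-time variant.** We replace Algorithm 1 by EXP4-IX (Neu, 2015, Theorem 2). With $n$ actions, $m$ experts and $\ell$ rounds, its regret against every expert is $O(\sqrt{n\ell\log m}\,\log(2/\delta))$ with probability at least $1-\delta$. It follows an expert drawn from its weights, and it multiplies each expert's weight by a factor that depends only on that expert's recommended action.

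An expert is a partition of the rounds into at most $L'$ intervals, with a pair $(i,C)\in[n]\times\mathcal S$ for each. Given $S'\in\mathcal S$ and $j\in S'$, it recommends $S'-j+i$ if $i\notin S'$ and $j\notin C$, and it recommends $S'$ otherwise. Drawing $j$ uniformly and an expert from the current weights defines a Markov kernel $P_t$.

As in Zhang et al. (2024), we generate $S'$ by running $P_t$ from a fixed set for a uniformly random number of steps in $\{0,\dots,T-1\}$. Its law $\mu_t$ satisfies $\|\mu_tP_t-\mu_t\|_1\le2/T$. We then draw $j$ and let EXP4-IX choose, so the proposal has law $\mu_tP_t$.

Consider the $K$ experts that use $C=A(t)$ and take $i$ to be its $k$-th item, for $k\in[K]$. Their average expected payoff is $\mu_tR_t+K^{-2}\mu_tQ_{A(t)}R_t$. The regret bound and Azuma's inequality give, with probability at least $1-T^{-3}$,
$$\sum_t\mu_tQ_{A(t)}R_t=O\big(K^2D\sqrt{n\ell L'K}\,\log^{3/2}(nT)\big).$$
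By Lemma 1, (7) holds with $\alpha$ multiplied by $O(K\log(nT))$. The argument above then applies with this larger $\alpha$.

Each update factor depends only on $i$ and on whether $j\in C$. The total weight of the pairs on one interval is therefore a sum, over $i$, of scaled elementary symmetric polynomials. Dynamic programming over the items and the interval endpoints samples the current pair in polynomial time. ∎

### A.5 Proof of Corollary 1

For (a), the partition defining $\tilde L$ gives a plan with $L(A)\le\tilde L$ and $G(A)\le\sqrt{N\tilde LT}$. For (b), there are at most $n^{KP}$ plans of period $P$.

For (c), cut $[0,1]$ into $M=\lceil T^{1/(2\beta+1)}\rceil$ equal windows and let $\varepsilon=C_0M^{-\beta}$. On each window, Taylor's theorem gives polynomials $\tilde f_j$ of degree less than $\beta$ with $f_j\le\tilde f_j\le f_j+2\varepsilon$. The payoff is 1-Lipschitz in each parameter, so an assortment that is optimal for $\tilde f$ has gap at most $4K\varepsilon$.

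By Step 1 of A.1, such an assortment is determined by the order of the numbers $\tilde f_j(s)(r_j-\lambda)$. This order is fixed by the signs of at most $n^2$ polynomials of degree at most $\beta$ in $(s,\lambda)$. These have $O(\beta^2n^4)$ sign patterns (Pollack and Roy, 1993), so there are only that many candidate assortments.

The payoffs of two candidates either coincide on the window or agree at no more than $2\beta$ points. Hence some plan has $L(A)\le M\,\mathrm{poly}(n,\beta)$ and $G(A)\le4K\varepsilon T$. Theorem 2 gives the claim. ∎

## Appendix B. Lower bounds: Omitted proofs

### B.1 Common setup

Here we use no dummy items. Let $k=K-1$ be large. Item $\star$ has payoff $1$, and the other $N-1$ *regular* items have payoff $1/3$. For $S\ni\star$,
$$R(S)=\frac13+\frac{2\omega_\star-1}{3(1+\omega(S))}.\tag{8}$$
An assortment is *full* if it consists of $\star$ and $k$ regular items. We use two kinds of parameter vector repeatedly.

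- A vector is *neutral* if $\omega_\star=1/2$. By (8), every assortment containing $\star$ is then optimal.
- The *filler* $\mathsf F$ has $\omega_\star=1/4$ and all regular attractions equal to $1/k$. Full assortments are optimal, with payoff $7/27$. Assortments without $\star$ earn at most $2/9$. Together with (8), this shows that every non-full assortment has gap at least $1/(31k)$.

We draw a uniformly random set $H$ of $k$ regular items and let $A_H=H\cup\{\star\}$. The vectors $\omega(t)$ are then drawn independently from a law $\mathsf P_H$. It suffices to bound the average regret of a deterministic algorithm.

In both constructions, $\mathsf F$ has probability at least $1/2$. So a non-full assortment costs at least $1/(62k)$ in conditional expectation. Every available outcome has probability at least $1/(6k)$, and the outcomes $0$ (no purchase) and $\star$ have probability at least $1/18$. We bound KL divergences by $\chi^2$-divergences. In particular, two such outcome laws at $\ell_1$-distance $x$ have divergence $O(kx^2)$.

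*Capping* an algorithm at $n_1$ means making it offer a fixed full assortment once it has offered $n_1$ non-full ones. The original and capped algorithms agree until the cap is reached. At that point the original has already paid $n_1/(62k)$.

It suffices to prove both theorems for $L=1$. For general $L$, we follow Foussoul et al. and fix hard instances one after another on $L$ windows of length $\lfloor T/L\rfloor$. Leftover rounds receive zero attractions. In Theorem 3, $\Pi$ consists of the plans that use one set $A_H$ per window.

### B.2 Proof of Theorem 3

Let $\varepsilon=c_0\sqrt{k^3N/T}\le k^{-20}$, where $c_0$ is a small constant. We define $\mathsf P_H$ for every $H$ with $|H|\le k$. For a full assortment $S$, let $m=k-|S\cap H|$ be its number of *wrong* items. Call $S$ *close* if it is full and $m<k/2$.

**Step 1: the signal and its masks.** The vector $\mathsf N_H$ gives attraction $0$ to $H$ and $1$ to all other items. By (8), $A_H$ is optimal for it, and a full assortment that is not close has gap at least $1/12$.

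Under the neutral law $\mathsf M_{p,H}$, each regular item outside $H$ independently has attraction $3/4$ with probability $p$. All other regular attractions are zero. On a full assortment, the outcomes $0$ and $\star$ share probability
$$\phi_p(m)=\mathbb E\frac2{2+X},\qquad X\sim\mathrm{Bin}(m,p),$$
in the ratio $2:1$. The rest is spread evenly over the wrong items. The same description holds for $\mathsf N_H$, with probability $\phi_1(m)$ and ratio $1:1$.

Writing $\frac1{X+2}=\frac1{X+1}-\frac1{(X+1)(X+2)}$ gives
$$\phi_p(m)=\frac{2\,\mathbb P(\mathrm{Bin}(m+1,p)\ge1)}{(m+1)p}-\frac{2\,\mathbb P(\mathrm{Bin}(m+2,p)\ge2)}{(m+1)(m+2)p^2}.$$
For $mp\ge1$, this is a quadratic polynomial in $1/p$ up to an error $O(e^{-mp})$. The error vanishes at $p=1$.

Take $p_l=18\log k/(lk)$ for $l=1,2,3$. Let $c_l$ be the Lagrange coefficients that evaluate a quadratic at $1$ from its values at the equally spaced points $1/p_l$. Then $\sum_lc_l=1$ and $|c_l|\le3$. For $m\ge k/2$,
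$$\sum_lc_l\phi_{p_l}(m)=\phi_1(m)+O(k^{-3}).\tag{9}$$

**Step 2: the instance.** Identifying vectors with point masses, set
$$\mathsf P_H=\tfrac12\mathsf F+\tfrac16\sum_l\mathsf M_{p_l,\emptyset}+\varepsilon\Big(\mathsf N_H-\sum_lc_l\mathsf M_{p_l,H}\Big).$$
As measures, $\mathsf M_{p_l,\emptyset}\ge(1-p_l)^k\,\mathsf M_{p_l,H}\ge k^{-19}\,\mathsf M_{p_l,H}$. So $\mathsf P_H$ is a probability law. When $|H|=k$, the assortment $A_H$ is optimal for every vector in its support.

The outcome law at $S$ has the form $P_0(S)+\varepsilon\Delta_H(S)$. Here $P_0$ does not depend on $H$, $\Delta_H(S)$ depends on $H$ only through $S\cap H$, and $\|\Delta_H(S)\|_1\le10$. If $S$ is full and not close, (9) gives
$$\Delta_H(S)=\frac{e_\star-e_0}{3(2+m)}+\xi,\qquad\|\xi\|_1=O(k^{-3}),\tag{10}$$
where $e_\star$ and $e_0$ are unit masses on the two outcomes.

Cap the algorithm at $n_1=\lceil T/k^5\rceil$. Reaching the cap costs at least $\varepsilon T$, and every round that is not close costs at least $\varepsilon/12$. It therefore suffices to show that, with probability at least $1/2$, the capped algorithm has at most $T/2$ close rounds.

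**Step 3: an idealized environment.** On close assortments, replace $\Delta_H(S)$ by $(e_\star-e_0)/(3(2+k/2))$. Let $\tilde{\mathbb P}_H$ be the resulting law of the history $\mathcal H$.

Compare $H$ with $H\setminus\{i\}$. The divergence of the outcome laws is:

- zero if $i\notin S$;
- $O(\varepsilon^2k^{-4})$ if $S$ is full, by (10);
- $O(\varepsilon^2k)$ otherwise.

List $H$ in random order as $H_1,\dots,H_k$. Given the other items $H_{-u}$, the item $H_u$ is uniform over $N-k$ items, of which each assortment contains at most $K$. By the chain rule,
$$\mathbb E\,\mathrm{KL}(\tilde{\mathbb P}_{H_{-u}}\,\|\,\tilde{\mathbb P}_H)=O\Big(\frac kN\,\varepsilon^2(Tk^{-4}+n_1k)\Big)=O(c_0^2).$$
The expected total variation distance between the laws of $H_u$ given $(\mathcal H,H_{-u})$ and given $H_{-u}$ is at most $2\,\mathbb E\,\mathrm{TV}(\tilde{\mathbb P}_{H_{-u}},\tilde{\mathbb P}_H)$. By Pinsker's inequality, the former law is within $O(c_0+k/N)\le1/40$ of the uniform law on regular items, in expectation. By convexity, the same holds for the law of $H_u$ given $(\mathcal H,H_1,\dots,H_{u-1})$.

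Following Marton (1986), couple $H_1,\dots,H_k$ successively and optimally with uniform regular items $H_1',\dots,H_k'$. These items are mutually independent and independent of $\mathcal H$, and $\mathbb P(H_u\ne H'_u)\le1/40$. With probability at least $9/10$, there are at most $k/4$ mismatches. In that case every close assortment contains $H_u'$ for at least $k/4$ indices $u$.

For each offered full assortment, this last event has probability at most $2^k(k/(N-1))^{k/4}$. Let $n_0=\lceil(k\varepsilon)^{-2}\rceil$. Then $n_0\le T/2$ and $T/n_0\le k^5N$. By Markov's inequality, the idealized probability of at least $n_0$ close rounds is at most
$$\frac1{10}+k^5N\Big(\frac{16k}{N-1}\Big)^{k/4}\le\frac15$$
when $k$ and $N/k$ are large.

**Step 4: returning to the real environment.** The two environments differ only in close rounds. Their histories, stopped at the $n_0$-th close round, have divergence $O(n_0k\varepsilon^2)=O(1/k)$. By Pinsker's inequality, the real probability of $n_0$ close rounds is less than $1/2$. The regret is therefore $\Omega(\varepsilon T)=\Omega(K^{3/2}\sqrt{NT})$. ∎

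### B.3 Proof of Theorem 4

Write $(w,a,b)$ for the vector with attraction $w$ on $\star$, $a$ on $H$, and $b$ on the other regular items. We use the four vectors
$$(1,0,\tfrac12),\qquad(\tfrac12,1,\tfrac12),\qquad(1,1,\tfrac1k),\qquad(\tfrac12,0,\tfrac1k).$$
The signs of $a-b$ are $-,+,+,-$. Summing over the four vectors gives
$$\sum\operatorname{sign}(a-b)\,(1,w,b)=(0,0,0).\tag{11}$$

Let $\nu=\Gamma/(100T)$, $Z_0=1+w+kb$ and $Z_1=Z_0+a-b$. Under $\mathsf P_H$, each of the four vectors has probability $\nu Z_0Z_1/|a-b|$. These probabilities total $O(\nu k^2)\le1/2$, and $\mathsf F$ receives the rest. We define $\mathsf P_\emptyset$ by the same formulas.

**The comparator.** The assortment $A_H$ is optimal for $\mathsf F$, for the first vector, and for the two neutral vectors. The third vector has probability at most $24\nu$. By a Chernoff bound, the total gap of $A_H$ exceeds $\Gamma$ with probability at most $e^{-\Gamma/2}\le1/T$. Discarding those instances lowers the average regret by at most one.

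**Indistinguishability.** Let $S$ be full with $|S\cap H|=1$. Relative to $H=\emptyset$, each of the four vectors changes the probabilities of no purchase, of $\star$, and of each wrong item by
$$\frac{\nu Z_0Z_1}{|a-b|}\Big(\frac1{Z_1}-\frac1{Z_0}\Big)(1,w,b)=-\nu\operatorname{sign}(a-b)\,(1,w,b).$$
By (11), these changes cancel. The probability of the one remaining outcome is then unchanged as well.

So the outcome laws under $H$ and $\emptyset$ can differ only if $|S\cap H|\ge2$, or if $S$ is non-full and meets $H$. For a fixed $S$, these events have probabilities $O(k^4/N^2)$ and $O(k^2/N)$ over the choice of $H$. In either case the divergence is $O(\nu^2k^5)$.

Cap the algorithm at $n_1=\lceil k^3\Gamma\rceil$. Using $\Gamma\le N\sqrt T/K^5$ and $T\ge N^4$, the laws of the history satisfy
$$\mathbb E_H\,\mathrm{KL}(\mathbb P_\emptyset\,\|\,\mathbb P_H)=O(\nu^2k^5)\Big(\frac{Tk^4}{N^2}+\frac{n_1k^2}N\Big)=O(1/k).$$

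**Regret.** The hypotheses imply $N\ge K^{10}$. Under $\mathbb P_\emptyset$, the expected fraction of rounds with $|S(t)\cap H|\ge2$ is $O(k^4/N^2)$. By the inequalities of Markov and Pinsker, with probability at least $1/2$ in the true environment, at least $T/2$ rounds have $|S(t)\cap H|\le1$.

Each such round costs $\Omega(\nu k^2)$. If the assortment is non-full, it costs at least $1/(62k)$. If it is full, then by (8) its gap is at least $1/12$ under the first vector, which has probability at least $\nu k^2/2$. Reaching the cap also costs $\Omega(k^2\Gamma)$. The original algorithm therefore has regret $\Omega(\nu k^2T)=\Omega(K^2\Gamma)$.

For the second statement, apply the first on each window of length $\ell=\lfloor T/L\rfloor$ with $\Gamma=\sqrt{N\ell}$. ∎
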